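# Pavlovian Learning of a Spatial Pattern by Electrical Synapses Alone

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Formal neurons coupled only by electrical synapses can learn a spatial pattern exactly by Pavlovian conditioning. The anatomy may be any finite connected graph, with any number of response cells and interneurons, arbitrary path weights, and smooth current–voltage laws of positive slope. Each synapse follows the contrastive rule, which compares its own steady voltages before and after the unconditioned stimulus arrives. We assume that the stimuli are nonnegative, that the response cells leak, that conductances vary over a wide enough range with a positive lower limit, and that learning steps are small and have a divergent sum. Then one association with a positive pattern is learned, from every initial state, if and only if some choice of conductances expresses it. A condition on paths decides when this is so. The error decays exponentially in the total amount of practice. Ohmic networks in which every stimulus cell touches every response cell learn any expressible family of associations, provided that the unconditioned stimulus clamps the response. In general anatomies, two associations can already trap the rule, and it is NP-hard to decide whether they can be expressed.

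Abbreviations: CS, conditioned stimulus; UCS, unconditioned stimulus.

## 1. INTRODUCTION

Grossberg [1] showed that suitable networks learn spatial patterns without bias, whatever their path weights. His mechanism couples the presynaptic signal to the production of a chemical transmitter, and it works in special anatomies. He surmised that electrical synapses could not do the same by themselves. He also stressed that the laws of learning restrict how cells may be wired.

We take up both points for networks that have only electrical synapses. Theorem 1 shows that, for one association and under the assumptions above, learning puts no restriction on the wiring: every pattern that an anatomy can express is learned from every initial state. The theorem permits any number of response cells, any arrangement of interneurons, nonlinear and partly rectifying synapses, and any fixed strength of the UCS.

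The learning rule is not ours. It is the contrastive rule [2], called equilibrium propagation when the UCS is weak [3]. It and its variants are used to train resistor networks, in simulation and in hardware [4–6]. The closest convergence theorems are the following.

- Huijzer, Chaffey, Besselink and van Waarde [7] prove global convergence for linear networks without interneurons, where the cost is convex.
- Van Waarde, Scellier and Nguyen [8] extend this to monotone nonlinear elements. With interneurons, they obtain convergence of a subsequence to a stationary point.
- McGinnis, Li and Mori [9] treat linear networks with interneurons and a weak UCS. They prove convergence from states close to a solution, under a rank condition that can fail.

These works do not require the response cells to leak. We show that if they do leak, and the stimuli are nonnegative, then for one association there are no false stationary states at all, with no need for convexity, closeness to a solution, or a rank condition. The main step is an inequality of Polyak's type [10] that holds on the whole range of conductances (Lemma 3).

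Theorem 2 treats many associations in ohmic networks that contain Grossberg's nonrecurrent anatomy. Proposition 1 shows that Theorem 1 cannot be extended even to two associations in arbitrary anatomies.

## 2. UNBIASED LEARNING WITH ARBITRARY INTERNEURONS GIVEN LEAKY CELLS AND ELECTRICAL SYNAPSES

Divide the cells into stimulus cells $\mathcal A$, response cells $\mathcal B$, and interneurons $\mathcal H$. Each electrical synapse, or *junction*, passes a current that depends on the voltage across it. Its path weight may be proportional to circumference, to area, or to anything else. The network never measures this weight.

A trial has two phases. First the CS holds the cells of $\mathcal A$ at given potentials. Then the UCS is added, and pulls each response cell toward its value in the pattern. A junction whose voltage the UCS relieves becomes more conductive, and one whose voltage it increases becomes less so. The only nonlocal information that a junction needs is a signal marking the two phases.

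Three features of this arrangement matter.

*The CS leads the UCS.* If the UCS clamps the response cells, the paired state does not depend on their leaks, although recall does. A rule that saw only paired states could therefore not work for all leaks.

*Response cells leak.* A response cell that is too active then draws a substantial current from $\mathcal A$, and the rule can always reduce that current. Consequently, once learning stops, the UCS lowers the potential of no cell.

*Junctions never close completely.* If the UCS lowers no potential but raises that of one cell, then the rise spreads backward through the interneurons, however weakly they are coupled. It reaches a junction that is still able to change. This condition is not superfluous. Join a stimulus cell to a response cell through one leaky interneuron. If both conductances are allowed to be zero, then that state never changes.

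Some advantages of the chemical networks of ref. 1 remain. They can amplify, which passive networks cannot. They also tolerate arbitrary fluctuations of stimulus intensity in real time, whereas our stimuli are fixed during training. We do not assert that living gap junctions follow the contrastive rule.

## 3. MATHEMATICAL RESULTS

Let a finite connected graph have $n$ cells and $m$ junctions, and put $N=n+m$. The sets $\mathcal A$ and $\mathcal B$ are nonempty. The potentials obey $x_j=a_j$ for $j\in\mathcal A$, and

$$\dot x_i=-\lambda_i(x_i)+\sum_{k\sim i}z_{ki}\,\varphi_{ki}(x_k-x_i)+C_i(\theta_i-x_i),\qquad i\notin\mathcal A. \tag{1}$$

Here $\lambda_i$ is the leak and $\theta\in[0,1]^{\mathcal B}$ is the pattern. The junction $e=\{k,i\}$ has adjustable conductance $z_e=z_{ki}=z_{ik}$. Its current–voltage law, which includes its path weight, satisfies $\varphi_{ik}(V)=-\varphi_{ki}(-V)$.

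Under the CS alone, all $C_i=0$. Call the steady state $u$; its restriction $u_{\mathcal B}$ is the recalled pattern. Under CS and UCS together, $C_i=C$ on $\mathcal B$ and $C_i=0$ on $\mathcal H$. Call this steady state $v$. The strength $C\in(0,\infty]$ is fixed, and $C=\infty$ means that $v_{\mathcal B}=\theta$.

Let $\Phi_{jk}(V)=\int_0^V\varphi_{jk}$. For $e=\{j,k\}$ put

$$D_e(z)=\Phi_{jk}(u_j-u_k)-\Phi_{jk}(v_j-v_k).$$

This does not depend on the order of $j$ and $k$. After trial $t=0,1,\dots$ the conductances change by

$$z_e(t+1)=\big[z_e(t)+E_e(t)\,D_e(z(t))\big]_K, \tag{2}$$

where $[\cdot]_K$ denotes truncation to $[1/K,K]$. Thus $z$ stays in the box $Z=[1/K,K]^m$. The rates $E_e(t)\ge0$ may be arbitrary functionals of the past. Write $E(t)=\min_eE_e(t)$.

### Theorem 1

Suppose that

(i) the network is regular; that is, all $\varphi$ and $\lambda$ are $C^1$ and vanish at $0$, and $1/\kappa\le\varphi'\le\kappa$ and $0\le\lambda'\le\kappa$ for some $\kappa\ge1$;

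(ii) the CS is nonnegative and the response cells leak; that is, $0\le a_j\le1$, and each $i\in\mathcal B$ either has $\lambda_i'\ge1/\kappa$ or is joined to a cell $j\in\mathcal A$ with $a_j=0$;

(iii) the pattern is accessible; that is, for some $\eta>0$, each $i\in\mathcal B$ has $\theta_i\ge\eta$ and ends a path which starts at a cell $j\in\mathcal A$ with $a_j\ge\theta_i+\eta$, and whose intermediate cells are interneurons or response cells $k$ with $\theta_k\ge\theta_i+\eta$;

(iv) the range of conductances is wide; that is, $K>4\kappa^2N^2/\eta$; and

(v) practice is gradual and persistent; that is, $E_e(t)\le E_0$ for a sufficiently small constant $E_0>0$, and $\sum_tE(t)=\infty$.

Then, from every $z(0)\in Z$,

$$|u_{\mathcal B}(t)-\theta|\le M\exp\Big(-c\sum_{t'<t}E(t')\Big)\longrightarrow0. \tag{3}$$

The positive constants $E_0,c,M$ depend only on $N,\kappa,\eta,K,C$.

Conversely, let (i) and (ii) hold and let all $\theta_i>0$. If (iii) fails for every $\eta>0$, then no positive conductances give $u_{\mathcal B}=\theta$.

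All voltages lie in $[-1,1]$, so the bounds in (i) are needed only there. Every choice of positive path weights therefore satisfies (i) for some $\kappa$. If $\varphi_e$ is odd, then $D_e$ equals $(u_j-u_k)^2-(v_j-v_k)^2$ times a factor in $[1/2\kappa,\kappa/2]$. This factor can be absorbed into $E_e(t)$. Such a junction may thus use the difference of squared voltages, knowing nothing of its own law or weight.

The range required in (iv) is polynomial in $N$. The rate $c$ that our proof gives can be exponentially small in $N$.

**Corollary 1.** Let (i) hold, let $\mathcal A$ be one cell with $a=1$, and let $\lambda_i'\ge1/\kappa$ on $\mathcal B$. Suppose that each response cell is joined to $\mathcal A$ directly or through interneurons only. Then, under (iv) and (v), the same network learns every $\theta\in[\eta,1-\eta]^{\mathcal B}$, whatever it learned before. In any other anatomy, some positive pattern with all $\theta_i<1$ cannot be expressed.

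Layered anatomies of any depth, with the response cells in the last layer and each cell joined to the preceding layer, are examples. If the network is ohmic, recall is linear in the CS. The relative potentials $\theta_i/\sum_k\theta_k$ are then reproduced at every CS intensity.

**Corollary 2.** Assume (i)–(iv), and let $E_e(t)\le\min\{E_0,RE(t)\}$ for a constant $R$.

(a) The conductances converge. Unless $u_{\mathcal B}(0)=\theta$, the pattern is learned if and only if $\sum_tE(t)=\infty$.

(b) Suppose that $\sum_tE(t)=\infty$ and that each $D_e$ in (2) is read with an error of at most $\rho(t)\le1$. Then $\limsup|u_{\mathcal B}(t)-\theta|\le M'\limsup\rho(t)$ for a constant $M'$.

Part (b) covers trials of finite length. If the potentials start in $[0,1]$ and follow (1) for a time $\tau$ in each phase, then $\rho$ is exponentially small in $\tau$.

The next theorem concerns finitely many associations $(a^\mu,\theta^\mu)$, with $a^\mu\in[0,1]^{\mathcal A}$. One round of practice presents each of them, and (2) is applied with $D_e=\sum_\mu D_e^\mu$.

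### Theorem 2

Suppose that (i) and (v) hold, that $C=\infty$, and that

(vi) the network is ohmic; that is, $\varphi_e(V)=\beta_eV$ and $\lambda_k(V)=\gamma_kV$, with $\gamma_i\ge1/\kappa$ on $\mathcal B$;

(vii) every stimulus cell is joined to every response cell, the other cells and junctions being arbitrary; and

(viii) for some $\eta>0$, one matrix $W$ with entries at least $\eta$ and row sums at most $1-\eta$ satisfies $\theta^\mu=Wa^\mu$ for all $\mu$ (this is also necessary).

Then there is a $K_0$, depending only on $N,\kappa,\eta$, such that for $K\ge K_0$ the estimate (3) holds for every $\mu$ and every initial state. Here $E_0,c,M$ may also depend on the $a^\mu$.

**Proposition 1.** Consider ohmic networks with all $\beta_e=\gamma_k=1$, two stimulus cells, and two associations with $a^1=(1,0)$ and $a^2=(0,1)$.

(a) It is NP-hard to decide whether some positive conductances express both associations.

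(b) There is a network of seven cells, with an expressible pair of associations, that has the following property. For $C=\infty$, every large $K$, and small $E_0$, the error stays bounded away from zero on a nonempty open set of initial states.

## 4. PROOFS

Put $p=v-u$, so that $p=0$ on $\mathcal A$. Define

$$U(x,z)=\sum_{e=\{j,k\}}z_e\Phi_{jk}(x_j-x_k)+\sum_{i\notin\mathcal A}\int_0^{x_i}\lambda_i,$$

$$G(z)=U(v,z)+\tfrac C2|v_{\mathcal B}-\theta|^2-U(u,z).$$

The middle term of $G$ is omitted if $C=\infty$. Constants implied by $O(\cdot)$ and $\asymp$ do not depend on $z\in Z$.

The first two lemmas are standard. The formula for the gradient of $G$ goes back to refs. 2 and 3.

**Lemma 1.** Assume (i) and $a\in[0,1]^{\mathcal A}$. The states $u,v$ are unique and exponentially attracting. They take values in $[0,1]$ and are Lipschitz in $z$. Moreover $\nabla G=-D$, and

$$G\asymp|p|^2\asymp|u_{\mathcal B}-\theta|^2 .$$

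*Proof.* The graph is connected and $\mathcal A\ne\emptyset$. Hence the Hessian of $U$ in the variables $x_i$, $i\notin\mathcal A$, has eigenvalues between two positive constants. System (1) is the gradient flow of $U$, with the UCS term added in the second phase. So $u$ and $v$ are the unique minimizers, attract exponentially, and are Lipschitz in $z$. Truncating $x$ to $[0,1]$ increases no term, so the minimizers lie in $[0,1]$. Differentiating the two minimum values gives $\nabla G=-D$.

Next, $U(v,z)-U(u,z)\asymp|p|^2$. For finite $C$, the vector $C(\theta-v_{\mathcal B})$ is the $\mathcal B$-part of $\nabla_xU(v,z)-\nabla_xU(u,z)$, and so is $O(|p|)$. Thus $G\asymp|p|^2$ and $|u_{\mathcal B}-\theta|=O(|p|)$. Finally, comparing $v$ with the vector that equals $\theta$ on $\mathcal B$ and $u$ elsewhere gives $G=O(|u_{\mathcal B}-\theta|^2)$. ∎

Let $\delta=\delta(z)$ be the least nonnegative number such that

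$$D_e\le\delta\ \text{ whenever } z_e\le K/2,\qquad D_e\ge-\delta\ \text{ whenever } z_e\ge2/K. \tag{4}$$

It measures the largest force on a junction that has room to respond.

**Lemma 2.** Let $K\ge2$, and let $L$ be a Lipschitz constant of $D=-\nabla G$. Suppose that $E_0L\le1$ and $E_0(1+\max_{e,z}|D_e|)\le1/K$. Then $G\le G(z(t))$ on the segment from $z(t)$ to $z(t+1)$, and

$$G(z(t+1))\le G(z(t))-\tfrac12E(t)\,\delta(z(t))^2 .$$

*Proof.* Let $z=z(t)$ and $s=z(t+1)-z$. Then $s_eD_e\ge0$ and $|s_e|\le E_e|D_e|$, so $Ls_e^2\le D_es_e$. For $0\le r\le1$,

$$G(z+rs)\le G(z)-r\sum_eD_es_e+\tfrac12Lr^2|s|^2\le G(z)-\tfrac r2\sum_eD_es_e .$$

If $\delta>0$, some junction attains equality in (4). It moves by at most $1/K$ and is not truncated. Its term in the last sum is $E_e\delta^2$. ∎

### The main inequality

Subtracting the steady-state equations for $u$ and $v$ gives

$$\gamma_ip_i+\sum_{k\sim i}g_{ik}(p_i-p_k)=b_i,\qquad i\notin\mathcal A. \tag{5}$$

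Here $\gamma_i\in[0,\kappa]$ is a difference quotient of $\lambda_i$. The coefficient $g_{ik}=g_{ki}\in[1/\kappa K,\kappa K]$ is $z_{ik}$ times a difference quotient of $\varphi_{ik}$. The number $b_i$ is the current injected by the UCS. Thus $b=0$ on $\mathcal H$, and

$$v_i=\theta_i-b_i/C\quad\text{on }\mathcal B, \tag{6}$$

with $1/\infty=0$.

We shall use the *maximum principle*: a positive maximum of a solution of (5) that vanishes on $\mathcal A$ is attained at a cell with $b_i>0$, hence in $\mathcal B$. To see this, apply (5) at a maximizing cell that has a nonmaximizing neighbor. Likewise, a negative minimum is attained at a cell with $b_i<0$.

**Lemma 3.** Under (i)–(iv), $|p|=O(\delta)$ throughout $Z$.

*Proof.* Since $|p_k|\le1$, we may assume that $\delta$ is smaller than any fixed positive constant. Put

$$\iota=\frac{\eta}{\kappa N},\qquad\sigma=\frac{\eta}{2N}.$$

In the state $u$, direct each junction along its current, and regard each leak as an arc to an extra sink. Currents run toward strictly lower potentials, so there is no directed cycle. Current is conserved outside $\mathcal A$. The flow is therefore a sum of at most $N$ path flows [11]. Each path starts in $\mathcal A$, has its intermediate cells outside $\mathcal A$, and ends either in $\mathcal A$ or with a leak. An arc carrying current $I$ lies on a path carrying at least $I/N$.

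*Step 1. If the junction $e$ carries a current of at least $\iota$ from $j$ to $k$ in the state $u$, then $p_k\ge p_j-K\delta/\iota$.*

Write $\Delta u=u_j-u_k$ and $\Delta v=v_j-v_k$, so that $p_j-p_k=\Delta v-\Delta u$. The current is at most $\kappa z_e$. Hence $z_e\ge\iota/\kappa\ge2/K$ by (iv). Also $\varphi_{jk}(\Delta u)\ge\iota/K$. If $\Delta v>\Delta u$, then (4) gives

$$\delta\ge\Phi_{jk}(\Delta v)-\Phi_{jk}(\Delta u)\ge(\iota/K)(\Delta v-\Delta u).$$

If $\Delta v\le\Delta u$, the claim is immediate.

*Step 2. If $j\sim k$ and $v_j-v_k\ge\sigma$, then $p_j-p_k\ge-O(\delta)$.*

We may assume that $\Delta u>\Delta v\ge\sigma$. If $z_e\le K/2$, then (4) gives

$$\delta\ge D_e\ge(\sigma/\kappa)(\Delta u-\Delta v),$$

as required.

If $z_e>K/2$, then $e$ carries a current greater than $K\sigma/2\kappa$ in the state $u$. It lies on a path carrying more than $K\sigma/(2\kappa N)$, which exceeds $\kappa$ by (iv). A leak carries at most $\kappa$, so this path ends in $\mathcal A$. Thus $p$ vanishes at both of its ends. Since $\kappa\ge\iota$, Step 1 shows that $p$ falls by at most $O(\delta)$ at each step of the path. Hence $p=O(\delta)$ along the whole path, and in particular at $j$ and $k$.

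*Step 3. Every cell has $p_k\ge-O(\delta)$.*

A negative minimum of $p$ is attained at a cell $i\in\mathcal B$ with $b_i<0$. By (6),

$$u_i>v_i\ge\theta_i\ge\eta .$$

If $\lambda_i'\ge1/\kappa$, the leak of $i$ carries at least $\eta/\kappa$ in the state $u$. Some path from $\mathcal A$ to $i$ then carries at least $\iota$, and Step 1 gives $p_i\ge-O(\delta)$. Otherwise $i$ is joined to a cell of $\mathcal A$ at potential $0$, and Step 2 applied to this junction gives the same bound.

*Step 4. Every $i\in\mathcal B$ has $p_i=O(\delta)$ and $b_i\le O(\delta)$.*

We treat the response cells in order of decreasing $\theta$. Fix $i$, and suppose the claim holds for all $k\in\mathcal B$ with $\theta_k>\theta_i$. By (6), and because $\delta$ is small, these cells satisfy $v_k\ge\theta_k-\eta/2$.

Split $(\theta_i,\theta_i+\eta/2)$ into $N$ open intervals of length $\sigma$. Since $n<N$, one of them, say $(\ell-\sigma,\ell)$, contains no value of $v$. Put

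$$T=\{k:v_k\ge\ell\},\qquad T'=T\setminus\mathcal A .$$

These sets have three properties.

- $T$ contains every $j\in\mathcal A$ with $a_j\ge\theta_i+\eta$, and every $k\in\mathcal B$ with $\theta_k\ge\theta_i+\eta$.
- Step 2 applies to every junction leading out of $T$.
- $b_k\le O(\delta)$ on $T'$. Indeed, interneurons have $b_k=0$, and response cells with $\theta_k>\theta_i$ are covered by the induction. Any other response cell in $T'$ has $v_k>\theta_k$, so $b_k<0$.

Summing (5) over $T'$ gives

$$\sum_{k\in T'}b_k=\sum_{k\in T'}\gamma_kp_k+\sum_{k\in T',\ l\notin T',\ l\sim k}g_{kl}(p_k-p_l).$$

Each term on the left is at most $O(\delta)$. Each term on the right is at least $-O(\delta)$. For the leak terms and for $l\in\mathcal A$ this follows from Step 3, and for $l\notin T$ it follows from Step 2. Therefore *every term on both sides is $O(\delta)$ in absolute value*. In particular $b_k=O(\delta)$ on $T'$, and $p_k=O(\delta)$ at each $k\in T'$ that is adjacent to $\mathcal A$.

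Now let $k_0,k_1,\dots,k_r=i$ be the path given by (iii). Its first cell lies in $\mathcal A\cap T$. If $k_1\in T$, we have just shown that $p_{k_1}=O(\delta)$. If $k_1\notin T$, Step 2 gives $p_{k_1}\le O(\delta)$, and Step 3 gives the opposite bound.

Each intermediate cell $k$ of the path lies in $\mathcal H$ or in $T'$, so it has $b_k=O(\delta)$. If it also has $p_k=O(\delta)$, then by (5)

$$\sum_{l\sim k}g_{kl}\,p_l=\Big(\gamma_k+\sum_{l\sim k}g_{kl}\Big)p_k-b_k=O(\delta).$$

Every $p_l$ is at least $-O(\delta)$, and every $g_{kl}$ is at least $1/\kappa K$. Hence $p_l=O(\delta)$ at every neighbor $l$ of $k$. Proceeding along the path, we obtain $p_i=O(\delta)$. Equation (5) at $i$, together with Step 3, then gives $b_i\le O(\delta)$. This completes the induction.

By Steps 3 and 4 and the maximum principle, $p=O(\delta)$ at every cell. ∎

### Proof of Theorem 1

Lemmas 1 and 3 give $G\le M_1\delta^2$ on $Z$ for a constant $M_1\ge1$. By Lemma 2,

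$$G(z(t+1))\le\big(1-E(t)/2M_1\big)\,G(z(t)).$$

Since $G\asymp|u_{\mathcal B}-\theta|^2$, this proves (3). Every constant used depends only on $N,\kappa,\eta,K,C$.

Conversely, suppose that $u_{\mathcal B}=\theta$ is positive for some positive conductances. By (ii), a positive current leaves each $i\in\mathcal B$. So $i$ lies on a path of the flow decomposition. The potential decreases strictly along this path from $\mathcal A$ to $i$. As $\mathcal B$ is finite, (iii) holds for some $\eta>0$. ∎

### Proofs of the corollaries

In the anatomies of Corollary 1, (iii) holds for all $\theta\in[\eta,1-\eta]^{\mathcal B}$. In any other anatomy, some $i\in\mathcal B$ can be reached only through other response cells. A pattern whose largest entry is $\theta_i$ then violates (iii).

For Corollary 2(a), note that $|D_e|\le2\kappa|p|=O(|u_{\mathcal B}-\theta|)$. The inequality in (3) does not use the divergence of $\sum E(t)$. It shows that the steps are bounded by a constant times $E(t)\exp(-c\sum_{t'<t}E(t'))$, which is summable. So $z(t)$ converges. Since $u$ is Lipschitz in $z$, we also have

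$$|u_{\mathcal B}(t+1)-\theta|\ge\big(1-M_2\max_eE_e(t)\big)\,|u_{\mathcal B}(t)-\theta|$$

for a constant $M_2$. Take $E_0\le1/2M_2$. If $\sum E(t)<\infty$, the product of these factors is positive, so a nonzero error does not tend to zero.

For (b), let $\tilde D$ be the reading and $s$ the resulting step. As in Lemma 2,

$$G(z+s)\le G(z)-\sum_e|s_e|\big(\tfrac12|\tilde D_e|-\rho\big).$$

Each term of the sum is at least $-2E_e\rho^2$. If $\delta\ge5\rho$ and $\delta>0$, a junction attaining equality in (4) contributes at least $E_e(4\delta/5)(\delta/5)\ge E\delta^2/7$. Otherwise $E\delta^2/7\le4E\rho^2$. In both cases

$$G(z+s)\le\big(1-E/7M_1\big)G(z)+(2mR+4)E\rho^2 .$$

Since $\sum E(t)=\infty$, it follows that $\limsup G\le7M_1(2mR+4)\limsup\rho^2$. Now apply Lemma 1. ∎

### Proof of Theorem 2

For each cell $k$ define vectors $X_k,Y_k\in\mathbb R^{\mathcal A}$ as follows. Hold the stimulus cell $j$ at $1$ and the other stimulus cells at $0$. Let $X_k^j$ be the resulting steady potential of $k$. Let $Y_k^j$ be its steady potential when, in addition, each $i\in\mathcal B$ is clamped at $W_{ij}$. By linearity,

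$$u_k^\mu=\langle X_k,a^\mu\rangle,\qquad v_k^\mu=\langle Y_k,a^\mu\rangle .$$

By Lemma 1 and linearity, $X_k$ and $Y_k$ have nonnegative entries with sum at most $1$. For $i\in\mathcal B$, the entries of $X_i$ are positive by (vii), and their sum is less than $1$ because $i$ leaks. This proves the necessity of (viii).

Put

$$y_k=\tfrac12(X_k+Y_k),\qquad q_k=\sum_\mu p_k^\mu a^\mu,\qquad w_k=\langle y_k,q_k\rangle .$$

For $e=\{k,l\}$ we then have

$$D_e=-\beta_e\langle y_k-y_l,\;q_k-q_l\rangle .$$

If $i\in\mathcal B$, the entries of $y_i$ are at least $\eta/2$, and their sum is at most $1-\eta/2$. Each coordinate of $q$ is a linear combination of the $p^\mu$, and so obeys the maximum principle. Let

$$\Pi=\max_{k,j}|q_k^j|,\qquad\Pi^+=\max_{k,j}q_k^j\ge0 .$$

We claim that $\Pi\le K^2\delta$ when $K$ is large. Suppose instead that $\Pi>K^2\delta$. Below, $c'$ denotes constants that depend only on $N,\kappa,\eta$.

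Each $u^\mu$ minimizes $U$, so $\sum_\mu[U(v^\mu,z)-U(u^\mu,z)]\ge0$. This says that

$$\sum_ez_eD_e\le\sum_{k\notin\mathcal A}\gamma_kw_k\le c'\Pi .$$

Every term on the left is at least $-c'\Pi/K$. For $z_e\ge2/K$ this follows from (4), and for $z_e<2/K$ from the bound $|D_e|\le4\kappa\Pi$. Hence every $z_eD_e$ is at most $c'\Pi$. Using (4) again when $z_e\le K/2$, we obtain

$$\sum_{k\notin\mathcal A}\gamma_kw_k\ge-c'\Pi/K,\qquad D_e\le c'\Pi/K\ \text{ for all }e. \tag{7}$$

If $\Pi^+>0$, it equals $q_i^j$ for some $i\in\mathcal B$ and $j\in\mathcal A$. By (vii) there is a junction $e=\{j,i\}$, and

$$D_e=\beta_e(q_i^j-w_i)\ge\beta_e\,\eta\,\Pi^+/2 .$$

So $\Pi^+\le c'\Pi/K$ in every case.

For large $K$, the value $-\Pi$ is therefore attained by $q$, at some $i\in\mathcal B$. At that cell $w_i\le-\eta\Pi/2+\Pi^+$, while $w_k\le\Pi^+$ at every cell. The first inequality in (7) now gives $\eta/2\kappa\le c'/K$. This is false for large $K$, and the claim follows.

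Let $Q=\sum_\mu a^\mu(a^\mu)^{\mathsf T}$. Then $q_k=Q(Y_k-X_k)$, and

$$\sum_\mu(p_k^\mu)^2=\langle Y_k-X_k,\;Q(Y_k-X_k)\rangle=O(|q_k|^2),$$

because $Q$ is a fixed positive semidefinite matrix. Thus $G=\sum_\mu G^\mu$ is $O(\delta^2)$. Lemmas 1 and 2 finish the proof as before. ∎

### Proof of Proposition 1

Write $X_k=(u_k^1,u_k^2)$ and $d_k=u_k^1-u_k^2$. The two stimulus cells have $X_1=(1,0)$ and $X_2=(0,1)$.

(a) Satisfiability is NP-complete for formulas in which each clause has only positive or only negative literals [12]. Given such a formula, create one interneuron for each variable and join it to both stimulus cells. Create one response cell for each clause and join it to the variables of that clause. Join each positive clause also to stimulus cell 2, and give it the target $\Theta=(1/4,1/16)$. Join each negative clause also to stimulus cell 1, and give it the target $(1/16,1/4)$.

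At a response cell,

$$\Big(1+\sum_{k\sim i}z_{ki}\Big)d_i=\sum_{k\sim i}z_{ki}d_k. \tag{8}$$

If the targets are met, each positive clause therefore has a variable with $d>0$, and each negative clause has a variable with $d<0$. So the formula is satisfiable.

Conversely, take a satisfying assignment. Prescribe $X=P=(3/4,1/8)$ at true variables and $X=(1/8,3/4)$ at false ones. We choose conductances that balance the currents at every cell.

Consider a positive clause. Since $\Theta=P/3+X_2/48$, it is balanced by conductance $16/31$ to one true variable and $1/31$ to cell 2. Give its other junctions a small conductance $\varepsilon$. The vectors $P-\Theta$ and $X_2-\Theta$ are independent, so a change of $O(\varepsilon)$ in the two main conductances restores the balance. Negative clauses are symmetric.

A true variable must supply the vector of currents $P+\sum_iz_i(P-X_i)$, where the sum runs over its clauses. Both entries are positive for small $\varepsilon$, because $P-\Theta$ is positive. The matrix with columns $X_1-P$ and $X_2-P$ has the inverse

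$$\begin{pmatrix}7&6\\1&2\end{pmatrix}.$$

Hence positive conductances to the two stimulus cells supply this current. False variables are symmetric.

(b) Use the formula $(h\vee h')\wedge(\neg h\vee\neg h')\wedge(h)$, but give the third clause the target $\Theta/4$. The construction in (a) still applies, since $\Theta/4=P/12+X_2/192$ and $P-\Theta/4$ is positive. So the pair of associations is expressible.

All leaks equal $1$, so $G\ge\frac12\sum_\mu|u^\mu_{\mathcal B}-\theta^\mu|^2$. If the first clause has $d\le0$, or the second has $d\ge0$, it follows that

$$G\ge\tfrac14(3/16)^2=9/1024 .$$

By (8), $G<9/1024$ therefore forces $d_h$ and $d_{h'}$ to be nonzero and of opposite signs. By the statement about segments in Lemma 2, the relatively open set

$$\Omega=\{z\in Z:\ G<9/1024,\ d_h<0\}$$

is invariant. On $\Omega$ the third clause has $d<0$ by (8), whereas its target has $d=3/64$. So the error stays bounded away from zero.

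It remains to find a point of $\Omega$. Meet the first two targets with $h$ false and $h'$ true, and attach the third response cell by conductances $\varepsilon$. As $\varepsilon\to0$,

$$G\to\tfrac12|\Theta/4|^2=17/8192<9/1024,\qquad d_h\to-5/8 .$$

Fix a small $\varepsilon$. The resulting state lies in $\Omega$ for every large $K$. ∎
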